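# Second-order cone cutting surfaces: a short proof of the complexity bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained convergence proof for the second-order cone cutting surface method of Oskoorouchi and Mitchell. As in their analysis, the method starts from the unit ball of $\mathbb R^m$ and queries approximate analytic centers of fixed accuracy. Each iteration adds at most $p_{max}$ central cuts, each of which is strictly feasible and contains a fixed ball of radius $\varepsilon$. We show that the total number of cuts is $O\big(mp_{max}\varepsilon^{-2}\log(2p_{max}/\varepsilon)\big)$. Our estimate implies, with the same constants, the inequality on which their main theorem rests. That inequality also carries a logarithm, which their $O$-notation suppresses. The dependence on $p_{max}$ drops from cubic to linear, and the condition number of the cuts disappears. The proof uses no updating directions, Hessians or Dikin ellipsoids.

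**Keywords:** Second-order cone, analytic center, multiple cuts, complexity.

## 1 Introduction

The analytic center cutting plane method locates a point of a convex set by calling an oracle at the center of an outer approximation and adding the inequalities that the oracle returns. Its complexity has been analyzed for several kinds of cuts. Single linear cuts are treated by Nesterov [13] and by Goffin, Luo and Ye [7], and multiple linear cuts by Ye [17] and by Goffin and Vial [8]. Expositions can be found in [5, 9]. Atkinson and Vaidya [2] obtain a polylogarithmic dependence on the accuracy for a different algorithm, which also drops cuts.

Among nonpolyhedral models, Oskoorouchi and Goffin study semidefinite cuts [14] and single second-order cone cuts [15], and Basescu and Mitchell [4] study general conic cuts. These bounds involve a condition number of the cuts. Mitchell and Basescu [12] remove it by modifying the cuts before they are added.

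The work closest to ours is that of Oskoorouchi and Mitchell [16], whose second-order cone cutting surface method (SOCCSM) adds up to $p_{max}$ cuts at a time. Their main result, Theorem 11, bounds the total number $n$ of cuts by $O(mp_{max}^3/(\varepsilon^2\mu_{min}))$, where $\mu_{min}\le 1$ is the condition number. It is read off from the inequality

$$
\frac{\varepsilon^2\mu_{min}}{p_{max}^2}\,n\;\le\;2m(p_{max}+16)\log\Big(1+\frac{n}{4m}\Big), \tag{1}
$$

which combines their inequality (26) and their Lemma 10 at centering accuracy $\eta=0.15$. Solving (1) for $n$ gives the stated expression times a logarithm. The $O$ in that theorem therefore has the meaning of the symbol $O^*$ commonly used in this subject (see [3]), and we take (1) as the precise content of the theorem.

This paper gives a simpler proof of a stronger bound for the same algorithm. Suppose that the method starts from the unit ball, that $\eta\le0.15$, and that the cuts are central, strictly feasible and valid for a ball of radius $\varepsilon$. We prove that

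$$
n\;\le\;\frac{34\,m\,p_{max}}{\varepsilon^2}\,\log\frac{34\,p_{max}}{\varepsilon^2}, \tag{2}
$$

and we recover (1) exactly. Any other fixed $\eta<1$ changes only the constants. When $\log(1/\varepsilon)\le p_{max}^2/\mu_{min}$, the bound (2) is $O(mp_{max}^3/(\varepsilon^2\mu_{min}))$ with nothing suppressed. Neither our argument nor that of [16] removes the logarithm for all $\varepsilon$.

The proof in [16] constructs a primal updating direction from an auxiliary optimization problem and estimates the primal barrier along it. It transfers this estimate to the dual barrier in terms of local Hessian norms. It then compares the Hessian with a simpler matrix, using a lemma from [15], and unwinds each multiple update of that matrix one cut at a time. We replace these steps by three observations.

1. Once a cut is normalized by its slack at the center of the $\varepsilon$-ball, the square root of its determinant is bounded by an affine function of slope at most $1/\varepsilon$. No condition number arises.
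2. On a line, the determinant is a product of two real affine factors. This gives a midpoint inequality that bounds the barrier on the whole set of localization. No updating direction is needed.
3. All the cuts of an iteration are evaluated at one and the same point, so a single Rayleigh quotient controls them together. This saves the factor $p_{max}^2$.

Several ingredients are borrowed. The plan of tracking the optimal barrier value against the determinant of a matrix $I+\sum a_ia_i^T$ comes from [7, 13, 17]. A similar use of curvature and determinants appears in online optimization [11]. Factoring a barrier along lines is the standard device for hyperbolic polynomials [10]. Lemma 1(a) is Aczél's reverse Cauchy–Schwarz inequality, and Lemma 3 is the usual weak duality estimate, a version of which is inequality (16) in [16]. We prove everything we use, apart from two standard algebraic identities stated in (3).

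## 2 Preliminaries

We first fix notation; see Alizadeh and Goldfarb [1] for background. The norm $\|\cdot\|$ is Euclidean, and ";" stacks vectors in a column. The second-order cone of dimension $r$ is

$$
\mathcal K_r=\{s=(\sigma;\bar s)\in\mathbb R^r:\ \|\bar s\|\le\sigma\}.
$$

We write $\mathcal K$ when the dimension is clear, and $\mathcal K^\circ$ for the interior. Let $e=(1;0)$ and $J=\mathrm{diag}(1,-1,\dots,-1)$. The two eigenvalues of $s$ are $\sigma\pm\|\bar s\|$. Their sum and product are

$$
\mathbf{tr}\,s=2\sigma,\qquad \det s=\sigma^2-\|\bar s\|^2=s^TJs,
$$

and $\|s\|_F^2$ is the sum of their squares. The determinant vanishes on the boundary of $\mathcal K$, and it is positive exactly when $s$ or $-s$ lies in $\mathcal K^\circ$. Linear inequalities are the case $r=1$, in which $\mathcal K_1=\mathbb R_+$, both eigenvalues equal $s$, and $\det s=s^2$.

The quadratic operator of $x$ is $Q_x=2xx^T-(\det x)J$. Every $x\in\mathcal K$ has a unique square root $x^{1/2}\in\mathcal K$, characterized by $Q_{x^{1/2}}e=x$. These notions enter only through the definition of an approximate center, where we need the identities [1]

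$$
\mathbf{tr}(Q_{x^{1/2}}s)=2x^Ts,\qquad \det(Q_{x^{1/2}}s)=\det x\,\det s. \tag{3}
$$

The following lemma contains the two inequalities that we need about the cone.

**Lemma 1**

*(a) If $s,t\in\mathcal K$, then both $s^TJt$ and $s^Tt$ are at least $\sqrt{\det s\,\det t}$.*

*(b) If $s+v$ and $s-v$ lie in $\mathcal K^\circ$, then there is $\lambda\in[0,1)$ such that*

$$
\log\det(s+v)+\log\det(s-v)\le 2\log\det s-\lambda^2,
$$

*and $s+\tau v\in\mathcal K$ whenever $|\tau|\lambda<1$.*

**Proof.** (a) The first entries of $s$ and $t$ are the norms of the plane vectors $(\sqrt{\det s},\|\bar s\|)$ and $(\sqrt{\det t},\|\bar t\|)$. By the Cauchy–Schwarz inequality, their product is at least $\sqrt{\det s\det t}+|\bar s^T\bar t|$. Both claims follow.

(b) By convexity, $s\in\mathcal K^\circ$. Consider

$$
q(\tau)=\det(s+\tau v)=\det s+2\tau\,s^TJv+\tau^2\det v .
$$

We have $(s^TJv)^2\ge\det s\det v$. This is trivial if $\det v\le0$, and otherwise it is part (a) with $t=v$ or $t=-v$. Hence $q(\tau)=(\det s)(1+\alpha\tau)(1+\beta\tau)$ with $\alpha,\beta$ real. Put $\lambda=\max\{|\alpha|,|\beta|\}$. Since $q>0$ on $[-1,1]$, we have $\lambda<1$, and

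$$
q(1)q(-1)=(\det s)^2(1-\alpha^2)(1-\beta^2)\le(\det s)^2\exp(-\lambda^2).
$$

On the interval $|\tau|\lambda<1$ the polynomial $q$ has no zero, so $s+\tau v$ does not reach the boundary of $\mathcal K$ there. ■

## 3 The cutting surface method

We now recall the algorithm of [16]. Its goal is to find a point in an unknown closed ball of radius $\varepsilon$ and center $y^c\in\mathbb R^m$, called the $\varepsilon$-ball.

Constraint $i$ has the form $s_i(y):=c_i-A_i^Ty\in\mathcal K_{r_i}$. The index $i=0$ denotes the initial constraint, and the cuts are numbered $1,2,\dots$ in order of arrival. Every constraint holds on the $\varepsilon$-ball. Let $n_k$ be the number of cuts after $k$ iterations, with $n_0=0$. The set of localization and its barrier function are

$$
\mathcal D_k=\{y:\ s_i(y)\in\mathcal K_{r_i},\ 0\le i\le n_k\},\qquad
\phi_k(y)=\frac12\sum_{i=0}^{n_k}\log\det s_i(y).
$$

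The barrier is defined on the set $\mathcal D_k^\circ$ of points whose slacks all lie in the interiors of their cones. We denote its supremum by $\phi_k^*$. The analytic center is the maximizer of $\phi_k$, and the algorithm approximates it in the following sense [16, Definition 2].

**Definition 2** *Let $0\le\eta<1$. A point $\bar y\in\mathcal D_k^\circ$ is an $\eta$-approximate analytic center if there are $x_i\in\mathcal K_{r_i}^\circ$, $0\le i\le n_k$, such that $\sum_iA_ix_i=0$ and*

$$
\sum_{i:\,r_i\ge2}\big\|Q_{x_i^{1/2}}s_i(\bar y)-e\big\|_F^2+\sum_{i:\,r_i=1}\big(x_is_i(\bar y)-1\big)^2\le\eta^2 .
$$

**Algorithm 1 (SOCCSM)** *Fix $\eta\in[0,1)$ and set $k=0$.*

**Step 1.** *Find an $\eta$-approximate analytic center $y^k$ of $\mathcal D_k$.*

**Step 2.** *Query the oracle at $y^k$, and stop if this point belongs to the $\varepsilon$-ball.*

**Step 3.** *Otherwise the oracle supplies $p_k$ linear or second-order cone cuts, where $1\le p_k\le p_{max}$. Index them by $I_k=\{n_k+1,\dots,n_k+p_k\}$, set $n_{k+1}=n_k+p_k$, increase $k$ by one, and go to Step 1.*

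In [16], Step 1 is carried out by Newton's method from a warm start, and its cost is the subject of a separate theorem. Our bound on the number of cuts does not use that theorem and holds however Step 1 is performed.

## 4 Convergence analysis and complexity

We work under the first three assumptions of [16]. Their fourth assumption scales the matrices $A_i$, and we need it only for the comparison in Corollary 8.

**Assumption 1** *The cuts are central: $s_i(y)=A_i^T(y^k-y)$ for $i\in I_k$.*

**Assumption 2** *$\mathcal D_0$ is the unit ball, described by $s_0(y)=(1;y)\in\mathcal K_{m+1}$.*

**Assumption 3** *Every cut satisfies $\mu_i:=\max_{\|u\|\le1}\det(A_i^Tu)>0$.*

Assumption 3 says only that each cut has a strictly feasible point. The condition number $\mu_{min}$ is the least $\mu_i$ among the cuts generated. Throughout this section we put

$$
\delta=\frac{\eta^2}{1-\eta},\qquad \kappa=\frac{16\exp(2\delta)}{\varepsilon^2}.
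$$

Since $\varepsilon\le1$, we have $\kappa\ge16$.

### 4.1 Estimates for the barrier function

The first lemma gives the only property of approximate centers that we use.

**Lemma 3** $\ \phi_k(y^k)\ge\phi_k^*-\delta$.

**Proof.** Let $x_i$ be as in Definition 2, and let $y\in\mathcal D_k^\circ$. By Lemma 1(a),

$$
\tfrac12\log\big(\det x_i\,\det s_i(y)\big)\le\log\big(x_i^Ts_i(y)\big)\le x_i^Ts_i(y)-1 .
$$

The sum of the right-hand sides does not depend on $y$, because $\sum_iA_ix_i=0$. Using (3), we obtain

$$
\phi_k(y)-\phi_k(y^k)\le\sum_i\Big(x_i^Ts_i(y^k)-1-\tfrac12\log\big(\det x_i\det s_i(y^k)\big)\Big)
=\frac12\sum_\omega(\omega-1-\log\omega),
$$

where $\omega$ runs over the two eigenvalues of each vector $Q_{x_i^{1/2}}s_i(y^k)$. Definition 2 gives $\omega\ge1-\eta$ and $\sum_\omega(\omega-1)^2\le2\eta^2$. The factor 2 allows for the repeated eigenvalue of a linear cut. Finally, $\log\omega\ge1-1/\omega$ gives $\omega-1-\log\omega\le(\omega-1)^2/\omega$, so the right-hand side is at most $\delta$. ■

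Next we attach a single vector to each cut. These vectors appear only in the analysis.

**Lemma 4** *Let $i\in I_k$. Then $s_i(y^c)\in\mathcal K^\circ$, and there is $a_i\in\mathbb R^m$ with $\|a_i\|\le1$ such that*

$$
a_i^T(y^k-y)\ \ge\ \varepsilon\sqrt{\frac{\det s_i(y)}{\det s_i(y^c)}}\qquad\text{whenever } s_i(y)\in\mathcal K. \tag{4}
$$

**Proof.** Write $t=s_i(y^c)$. By Assumption 3, after scaling and possibly changing sign, there is $u$ with $\|u\|=\varepsilon$ and $A_i^Tu\in\mathcal K^\circ$. The cut holds at $y^c+u$, so $t=s_i(y^c+u)+A_i^Tu\in\mathcal K^\circ$.

Define $a_i=\varepsilon A_iJt/\det t$. Then $a_i^T(y^k-y)=\varepsilon\,t^TJs_i(y)/\det t$, and (4) follows from Lemma 1(a). This affine function of $y$ equals $\varepsilon$ at $y^c$, so its minimum over the $\varepsilon$-ball is $\varepsilon-\varepsilon\|a_i\|$. By (4) the minimum is nonnegative, and therefore $\|a_i\|\le1$. ■

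Since $\|y^c\|\le1-\varepsilon$, it follows that $y^c\in\mathcal D_k^\circ$ for every $k$. The same vectors measure the concavity of the barrier. Let

$$
M_k=I+\sum_{i=1}^{n_k}a_ia_i^T .
$$

**Lemma 5** *For all $y,y'\in\mathcal D_k^\circ$,*

$$
\phi_k(y)+\phi_k(y')\le2\phi_k^*-\frac1{32}(y-y')^TM_k(y-y').
$$

**Proof.** Write $y=z+h$ and $y'=z-h$. Apply Lemma 1(b) to each constraint, with $s=s_i(z)$ and $v=-A_i^Th$. This gives numbers $\lambda_i\ge0$ such that

$$
\phi_k(y)+\phi_k(y')\le2\phi_k(z)-\frac12\sum_{i=0}^{n_k}\lambda_i^2, \tag{5}
$$

and both points $z\pm\tau h$ satisfy constraint $i$ whenever $\tau>0$ and $\tau\lambda_i<1$.

For $i=0$, these two points lie in the unit ball, so $\tau\|h\|\le1$ for all such $\tau$. Hence $\|h\|\le\lambda_0$.

For a cut $i\in I_j$, the left-hand side of (4) is nonnegative at both points. Thus $\tau|a_i^Th|\le a_i^T(y^j-z)\le2$, since $y^j$ and $z$ lie in the unit ball. Hence $|a_i^Th|\le2\lambda_i$.

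Together these bounds give $h^TM_kh\le4\sum_i\lambda_i^2$. Substitute this in (5), and use $\phi_k(z)\le\phi_k^*$ and $y-y'=2h$. ■

### 4.2 Convergence

We follow the gap

$$
\Delta_k=\phi_k^*-\phi_k(y^c)\ \ge\ 0 .
$$

The next lemma shows that each cut lowers this gap by $1/2$, up to a term controlled by the growth of $\det M_k$.

**Lemma 6** *Let $\rho_k=\det M_{k+1}/\det M_k$. Then $\rho_k\ge1$ and*

$$
\Delta_{k+1}\le\Delta_k+\frac{p_k}{2}\big(\kappa\log\rho_k-1\big).
$$

**Proof.** Fix $y\in\mathcal D_{k+1}^\circ$, and put $d=y^k-y$ and $\theta=d^TM_kd/(16p_k)$. For the old constraints, Lemma 5 with $y'=y^k$ and Lemma 3 give

$$
\phi_k(y)-\phi_k(y^c)\le\Delta_k+\delta-\frac{p_k}{2}\,\theta. \tag{6}
$$

The eigenvalues of $M_k^{-1/2}M_{k+1}M_k^{-1/2}$ are at least 1 and have product $\rho_k$, so none exceeds $\rho_k$. Consequently

$$
\sum_{i\in I_k}(a_i^Td)^2=d^T(M_{k+1}-M_k)d\le(\rho_k-1)\,d^TM_kd=16p_k\theta(\rho_k-1).
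$$

By (4), each $a_i^Td$ in this sum is positive, so $\theta>0$ and $\rho_k>1$. For the new constraints, (4) and the concavity of the logarithm now give

$$
\frac12\sum_{i\in I_k}\log\frac{\det s_i(y)}{\det s_i(y^c)}
\le\frac12\sum_{i\in I_k}\log\frac{(a_i^Td)^2}{\varepsilon^2}
\le\frac{p_k}2\log\frac{16\,\theta(\rho_k-1)}{\varepsilon^2}. \tag{7}
$$

Adding (6) and (7), and using $\delta\le p_k\delta$, we obtain

$$
\phi_{k+1}(y)-\phi_{k+1}(y^c)\le\Delta_k+\frac{p_k}2\Big(\log\theta-\theta+\log\big(\kappa(\rho_k-1)\big)\Big).
$$

Here $\log\theta-\theta\le-1$, and $\kappa(\rho_k-1)\le\rho_k^{\kappa}$ by Bernoulli's inequality. Taking the supremum over $y$ completes the proof. ■

Summing over the iterations gives the main theorem.

**Theorem 7** *Let Assumptions 1–3 hold, and let $0\le\eta<1$. After any number of iterations of Algorithm 1, the total number $n$ of cuts satisfies*

$$
n\le\log\frac1\varepsilon+\kappa\,m\,p_{max}\log\Big(1+\frac nm\Big). \tag{8}
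$$

*In particular, the algorithm finds a point in the $\varepsilon$-ball after adding at most $2\kappa mp_{max}\log(2\kappa p_{max})$ cuts. For fixed $\eta$, this number is*

$$
O\left(\frac{m\,p_{max}}{\varepsilon^2}\log\frac{2p_{max}}{\varepsilon}\right).
$$

**Proof.** Let $n=n_k$. Summing Lemma 6 over the first $k$ iterations, and using $M_0=I$, we get

$$
0\le2\Delta_k\le2\Delta_0+\kappa\,p_{max}\log\det M_k-n .
$$

Since $\phi_0^*=0$ and $\|y^c\|\le1-\varepsilon$, we have $2\Delta_0=-\log(1-\|y^c\|^2)\le\log(1/\varepsilon)$. The trace of $M_k$ is at most $m+n$, so $\det M_k\le(1+n/m)^m$ by the arithmetic–geometric mean inequality. This proves (8).

To solve (8), put $\nu=n/m$ and $\gamma=\kappa p_{max}$. The tangent to the logarithm at $2\gamma$ gives

$$
\gamma\log(1+\nu)\le\gamma\log(2\gamma)+\frac{1+\nu}2-\gamma .
$$

As $\log(1/\varepsilon)+\frac12\le\gamma$, inequality (8) yields $\nu\le2\gamma\log(2\gamma)$. Every iteration that does not stop adds at least one cut, so the algorithm stops. ■

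For $\eta\le0.15$ we have $\kappa\le17/\varepsilon^2$, which gives (2). It remains to check that the theorem contains the estimate of [16], including its constants.

**Corollary 8** *Let Assumptions 1–3 hold. If $\eta\le0.15$ and the matrix of every cut has Frobenius norm at most 1, then inequality (1) holds.*

**Proof.** Since $\det(A_i^Tu)\le\|A_i^Tu\|^2\le\|u\|^2$, we have $\mu_{min}\le1$. Also $p_{max}^2(p_{max}+16)\ge17p_{max}$. With $\nu=n/m$ and $\zeta=p_{max}/\varepsilon^2\ge1$, it therefore suffices to show that

$$
\nu\le34\,\zeta\log(1+\nu/4).
$$

If $\nu\le16$, this holds because $\log(1+\nu/4)\ge\nu(\log5)/16\ge\nu/10$ by concavity. If $\nu\ge16$, then $(1+\nu/4)^2\ge1+3\nu/2\ge1.4(1+\nu)$. Since $17\log1.4>1$ and $\zeta\ge\log(1/\varepsilon)$, inequality (8) gives

$$
34\,\zeta\log(1+\nu/4)\ge17\zeta\log(1+\nu)+\zeta\ge\nu. \qquad ■
$$

## 5 Conclusions

We have bounded the number of cuts in the second-order cone cutting surface method by combining a midpoint inequality for the barrier with an affine bound for each cut. For central, strictly feasible cuts, starting from the unit ball, the argument applies to every fixed centering accuracy $\eta<1$. It recovers the estimate of Oskoorouchi and Mitchell and improves its leading factor by $p_{max}^2/\mu_{min}$, without changing the algorithm or the cuts. A logarithmic factor is present in both analyses, and we do not know whether it can be removed.
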